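# Likelihood-Ratio Corruption Does Not Compound in Low-Rank Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning (RL) when an adversary may change every transition probability, at every step of every episode, by a factor $1\pm\epsilon$. Existing regret bounds add up the corruption over the $H$ steps of an episode and are vacuous once $\epsilon\ge 1/H$. We show that in a time-homogeneous MDP of rank $d$ these errors do not accumulate. The tolerable level is $\Theta(1/d)$, however long the horizon and however large the state space.

The basis is a new simulation lemma: optimal values change by a factor of at most $(1-6d\epsilon)^{\pm1}$. Its proof uses an $\ell_1$ version of the Courant–Fischer principle. With unknown features and unknown $\epsilon$, we obtain regret $\tilde O(\sqrt{dAHT\log|\mathcal M|}+d\epsilon T)$ over $T$ episodes, for $A$ actions and a model class $\mathcal M$. For $H\ge d^2$ the corruption term is optimal up to a constant. With known features, we bound the loss in collected reward by $\tilde O(d^2\sqrt T+d^3C)$, where the budget $C$ charges each episode only for its most corrupted step. Offline, the optimal limiting error is again $\Theta(d\epsilon)$.

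## 1 Introduction

A model-based agent learns the transitions of a Markov decision process (MDP) and plans in the learned model. The main weakness of this approach is that errors compound. An error of $\epsilon$ in each transition can change a value in $[0,1]$ by order $H\epsilon$ (Kearns & Singh, 2002; Lobel & Parr, 2024).

Guarantees against adversarial corruption inherit this factor. Ye, He, Gu and Zhang (2024) developed corruption-robust model-based RL with function approximation, measuring each corrupted transition by its likelihood ratio to the true one. For linear MDPs they proved that a budget of $C_{\rm step}$ at each step costs $\tilde O(dHC_{\rm step})$ regret, with a matching lower bound. If every transition is off by one percent, this guarantee says nothing about a task with a hundred steps.

Their hard instance corrupts at most one transition per episode. It therefore does not decide whether corruptions *within* an episode add up, which is the question raised by a miscalibrated simulator or a persistent attacker. There are reasons to expect that they do. Under total-variation corruption they add up even in tiny MDPs. Under likelihood-ratio corruption with $\epsilon\gg1/\sqrt H$, corrupted and clean trajectories can have almost mutually singular laws.

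We show that low rank and the likelihood-ratio measure together stop the compounding. Neither does so alone.

**Contributions.**

- We prove a simulation lemma with no dependence on the horizon or the number of states (Theorem 4.1). It holds against adaptive perturbations, which need not be Markov or of low rank.
- For low-rank MDPs with unknown features, we show that corrupting every step at level $\epsilon$ costs $\Theta(\min\{1,d\epsilon\})$ per episode when $H\ge d^2$ (Theorems 4.4 and 4.5). The algorithm does not know $\epsilon$ and needs no bound on density ratios between models. For persistent corruption, this handles both directions proposed by Ye et al. (2024): representation learning and an unknown corruption level.
- For linear MDPs, we allow the adversary to distribute a budget freely and charge it only for the largest corruption in each episode. The loss in collected reward is still additive in the budget, with only logarithmic dependence on $H$ (Theorem 4.6).
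- Offline, we obtain the optimal corruption error $O(d\epsilon)$ under uniform coverage (Theorem 5.2).

**Notation.** We write $z=(x,a)$ and $pf=\sum_xp(x)f(x)$. Inequalities, absolute values and positive parts of vectors are entrywise. For a probability vector $p$, the mean absolute deviation of $f$ is $\mathrm{dev}_p(f)=p|f-pf|$. The symbols $O,\Omega,\Theta$ hide absolute constants, and $\tilde O$ also hides logarithms of $d,H,T$. We take $H,T\ge2$.

## 2 Related Work

**Corruption-robust bandits and RL.** Lykouris et al. (2021) studied exploration under corrupted transitions. Regret additive in the corruption was obtained by Wei et al. (2022), Jin et al. (2023) and Ye et al. (2023; 2024), and for linear bandits by He et al. (2022) and Liu et al. (2024). The MDP bounds sum the corruption over steps or multiply it by $H$. Chen and Rakhlin (2025) treat contamination of a fraction of the episodes, and Schlisselberg et al. (2026) treat partially adversarial transitions. In our setting no episode and no step need be clean.

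**Relative perturbation of Markov chains.** With $S$ states, relative errors $\epsilon$ in the transitions change stationary distributions by a factor $1+O(S\epsilon)$ (O'Cinneide, 1993). Solan (2003) proved a version for values of stochastic games. The closest result to Theorem 4.1 is the multiplicative performance difference lemma of Zhang, Ji and Du (2022), which gives a factor $e^{4S\epsilon}$ for stationary policies and any horizon; see also Li et al. (2021). A related bound on total variation along a regular branching program is due to Braverman et al. (2014).

All of these bounds count states. Passing to latent states does not give a bound linear in the rank, since their number can be superpolynomial in it (Agarwal et al., 2020). To our knowledge, Theorem 4.1 is the first such bound in terms of rank.

**Horizon-free RL.** Following Jiang and Agarwal (2018), regret bounds with little or no dependence on $H$ were proved for tabular MDPs (Zhang et al., 2022; Zhou et al., 2026) and linear MDPs (Zhang et al., 2024). They use the fact that the *variances* of the value function have a bounded sum along a trajectory. This controls noise. The bias caused by an adversary is instead governed by the sum of *absolute deviations*, which can be of order $\sqrt H$ in general. We show that it is $O(d)$ in rank $d$.

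## 3 Preliminaries

An episodic MDP has finite state and action spaces $\mathcal X$ and $\mathcal A$, with $A=|\mathcal A|$, a horizon $H$, an initial state $x^1$, and a known reward $r(z)\ge0$. None of our bounds depends on $|\mathcal X|$. A model $M$ assigns a next-state law $P_M(z)$ to each pair $z$. As is standard in horizon-free RL, $r$ and $P_M$ do not depend on the step. The optimal values are
$$V_M^{H+1}=0,\qquad V_M^h(x)=\max_a\big[r(z)+P_M(z)V_M^{h+1}\big].$$
By induction, $V_M^{h+1}\le V_M^h$. The *rank* of $M$ is the dimension of the span of the vectors $P_M(z)$.

**Assumption 3.1.** The true model $M_*$ belongs to a known class $\mathcal M$. Every $M\in\mathcal M$ has rank at most $d$ and satisfies $V_M^1\le1$ at all states.

We write $P_*$ and $V_*^h$ for the true kernel and values, $V_*=V_*^1(x^1)$, and $J_*(\pi)$ for the true expected total reward of a policy $\pi$. We consider two cases.

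- With *unknown features*, $\mathcal M$ is any finite class.
- With *known features*, $\mathcal M$ contains all models as above of the form $P_M(x'|z)=\phi(z)^\top\zeta_M(x')$, for a given map $\phi$ into $\mathbb R^d$ (Jin et al., 2020).

**Online learning.** In episode $t$ the learner chooses a policy $\pi_t$. At step $h$ the adversary sees the history, $\pi_t$ and $z_t^h$, and chooses the law $P_t^h$ of $x_t^{h+1}$. As in Ye et al. (2024), the size $c_t^h$ of this corruption is the least $c$ such that
$$|P_t^h-P_*(z_t^h)|\le c\,P_*(z_t^h).$$
We set $c_t^h=\infty$ if there is no such $c$.

**Definition 3.2 (Corruption level).** The corruption has *persistent level* $\epsilon$ if $c_t^h\le\epsilon$ for all $t,h$. It has *budget* $C$ if $\sum_tc_t\le C$ almost surely, where $c_t=\min\{1,\max_hc_t^h\}$.

Ye et al. use $C_{\rm step}=\max_h\sum_tc_t^h$. We always have $C\le HC_{\rm step}$, and $C\le C_{\rm step}$ when the steps of each episode are corrupted equally.

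The regret, and its counterpart for the reward actually collected, are
$$\mathrm{Reg}(T)=\sum_{t=1}^T\big[V_*-J_*(\pi_t)\big],\qquad \widetilde{\mathrm{Reg}}(T)=\sum_{t=1}^T\Big[V_*-\sum_hr(z_t^h)\Big].$$

**Offline setting.** For $i=1,\dots,n$, a fresh pair $z_i$ is drawn from a law $\nu$. The adversary then chooses the law of the next state, subject to persistent level $\epsilon$. The learner outputs $\hat\pi$ and incurs $\mathrm{SubOpt}(\hat\pi)=V_*-J_*(\hat\pi)$.

## 4 Online Model-Based RL

### 4.1 A Horizon-Free Simulation Lemma

The following theorem is our central result. Its additive terms $e^h$ will account for estimation error.

**Theorem 4.1 (Simulation lemma).** Let $P$ have rank at most $d$, and let $r\ge0$. Let $V^h$ be the optimal values, $\pi$ a greedy policy for them, and $B=\max_xV^1(x)$. Suppose that $\gamma:=6d\epsilon<1$ and that $x^{h+1}$ is drawn from a history-dependent law $\tilde p^h$ with
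$$|\tilde p^h-P(z^h)|\le\epsilon P(z^h)+e^h,\qquad e^h\ge0 .$$
Let $\tilde J$ denote expected total reward in this process, and put $\Sigma=\sum_h\|e^h\|_1$. Then, for every policy $\pi'$,
$$\tilde J(\pi)\ge(1-\gamma)V^1(x^1)-2B\,\tilde{\mathbb E}_\pi\min\{1,\Sigma\},\tag{1}$$
$$(1-\gamma)\tilde J(\pi')\le V^1(x^1)+B\,\tilde{\mathbb E}_{\pi'}\Sigma .\tag{2}$$
In particular, if all $e^h=0$, then
$$(1-6d\epsilon)\,V^1(x^1)\ \le\ \tilde J(\pi)\ \le\ \sup_{\pi'}\tilde J(\pi')\ \le\ \frac{V^1(x^1)}{1-6d\epsilon}.$$

A stationary policy induces a one-action MDP of rank at most $d$, so its value is stable in the same sense. Taking indicator rewards and letting $H\to\infty$ gives a statement about Markov chains. Relative errors $\epsilon$ in an irreducible chain of rank $d$ change each stationary probability by a factor of at most $(1-6d\epsilon)^{\pm1}$.

The idea of the proof is that a rank-$d$ kernel treats any function as though it took only $d$ values. Let $\mathcal F$ be the span of the vectors $P(z)$, and let $k=\dim\mathcal F$. For $f:\mathcal X\to[0,\infty)$ define the *levels*
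$$\theta_j(f)=\min_{\substack{E\subseteq\mathcal F\\ \dim E=j}}\ \max_{w\in E\setminus\{0\}}\ \frac{\sum_xf(x)|w(x)|}{\|w\|_1},\qquad j=1,\dots,k .$$
When $\mathcal F=\mathbb R^{\mathcal X}$, these are the sorted values of $f$. Let $\omega_j=(\theta_j+\theta_{j+1})/2$, and define
$$\Psi_f(u)=\sum_{j\le k}\min\{u,\theta_j\}+2\sum_{j<k}\min\{u,\omega_j\}.$$

**Lemma 4.2 (Potential).** The function $\Psi_f$ is concave, nondecreasing and $3d$-Lipschitz, and $\Psi_f(0)=0$. If $f\le f'$, then $\Psi_f\le\Psi_{f'}$. Every probability vector $p\in\mathcal F$ satisfies
$$\mathrm{dev}_p(f)\le2\big[\Psi_f(pf)-p\,\Psi_f(f)\big].$$

A relative perturbation moves the expected next value by at most $\epsilon\,\mathrm{dev}_p(f)$. The lemma pays for this with the decrease of a single potential of size $O(d)$. The proofs are in Appendix A.

**Remark 4.3 (The hypotheses are needed).**

1. *Total variation does not suffice.* Let the first action choose one of two waiting states, of which exactly one moves to a goal with probability $\epsilon$ per step. Total-variation corruption $\epsilon$ can suppress this move. That hides a value gap of $1-(1-\epsilon)^{H-2}$ in rank four.
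2. *Low rank is needed.* Theorem 4.5 with $d=\lfloor\sqrt H\rfloor$ gives a cost of order $\min\{1,\sqrt H\epsilon\}$.
3. *Arbitrary dependence on the step is not allowed.* A branching program of width three and length $H$ can detect a coin bias of order $1/\log H$ (Brody & Verbin, 2010). Step-dependent kernels can implement such a program, and so can a nonstationary policy.

### 4.2 Algorithm: Tolerant Optimism

Suppose the features are unknown. A *hypothesis* $m=(M,\eta)$ consists of a model $M\in\mathcal M$ and a tolerance
$$\eta\in\{2^{-j}/(144d):0\le j\le\lceil\log_2T\rceil\}.$$
Let $N$ be the number of hypotheses and $L=\log(NT)$. For $m=(M,\eta)$ and $m'=(M',\eta')$, define at each $z$
$$e_{m,m'}=\big(|P_M-P_{M'}|-\eta P_M-\eta'P_{M'}\big)_+,\qquad b_{m,m'}=\tfrac12\|e_{m,m'}\|_1\in[0,1].$$
Thus $b_{m,m'}$ is the part of the total-variation distance that the two tolerances cannot explain.

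We compare hypotheses by robust pairwise tests, in the tradition of Huber (1965). Let
$$g_{m,m'}=\mathrm{sign}(P_{M'}-P_M)\,\mathbf 1\{e_{m,m'}>0\},\qquad \ell_{m,m'}=P_Mg_{m,m'}+\eta P_M|g_{m,m'}| .$$
Omitting the subscripts, the test statistic is
$$Z_t(m,m')=\sum_{s<t}\sum_h\Big(b(z_s^h)\big[g(x_s^{h+1}|z_s^h)-\ell(z_s^h)\big]-\tfrac12b(z_s^h)^2\Big).$$

For planning, we use a soft version of the escape event of Kearns and Singh (2002). Take hypotheses $m_0=(M_0,\eta_0)$, $m_1$ and $m_2$, and a number $\kappa\ge1$. Imagine that at $z$ an *alarm* rings with probability $b(z)=b_{m_1,m_2}(z)$, pays $\kappa$, and ends the episode. The optimal values of this MDP are $U^{H+1}=0$ and
$$U^h(x)=\max_a\big[r(z)+\kappa b(z)+(1-b(z))P_{M_0}(z)U^{h+1}\big].\tag{3}$$

**Algorithm 1 (Tolerant Optimism).** In episode $t$:

1. Form the confidence set $\mathcal C_t=\{m:Z_t(m,m')\le L\text{ for all }m'\}$. If it is empty, play any deterministic policy.
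2. Draw $\kappa_t$ independently, with density $3u^{-4}$ on $[1,\infty)$.
3. For $\kappa=\kappa_t$, find a maximizer in
$$F_t(\kappa)=\max_{m_0,m_1,m_2\in\mathcal C_t}(1-72d\eta_0)\,U^1(x^1).$$
4. Play the greedy policy $\pi_t$ of (3) for all $H$ steps.

### 4.3 Regret Bounds

**Theorem 4.4 (Upper bound).** Let Assumption 3.1 hold with $\mathcal M$ finite. For every $\epsilon\ge0$ and every adversary of persistent level $\epsilon$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{Reg}(T)=O\Big(\sqrt{dAHT\log(|\mathcal M|T)\log T}+d\epsilon T\Big).$$
The same bound holds for $\mathbb E\,\widetilde{\mathrm{Reg}}(T)$.

Against this adversary, the corruption term of Ye et al. (2024) is $\tilde O(dH\epsilon T)$. That bound allows step-dependent kernels, but it uses known features, a known corruption level and bounded density ratios.

**Theorem 4.5 (Lower bound).** Let $d\ge6$, $A\ge2$, $H\ge d^2$ and $\epsilon\in[0,1]$. The following classes exist and satisfy Assumption 3.1.

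(a) A class of two models, with common $d$-dimensional features, on which an adversary of persistent level $\epsilon$ forces every algorithm to have worst-case expected regret $\Omega(\min\{1,d\epsilon\}T)$. Likewise, an adversary with budget $C\ge1$ can force $\Omega(\min\{T,dC\})$.

(b) For $T\ge dAH$, a class of at most $dAH$ models on which every algorithm has worst-case expected regret $\Omega(\sqrt{dAHT})$ without corruption.

Both statements hold for both notions of regret.

Part (b) is a bandit embedding, included to complete the comparison. In this range of parameters, with $\epsilon\le1/d$ and classes of polynomial size, the minimax regret is therefore $\sqrt{dAHT}+d\epsilon T$. This holds up to logarithms in the first term and constants in the second.

### 4.4 Known Features and a Corruption Budget

Now let the adversary spend a known budget $C$ as it likes. It may, for example, replace some episodes entirely and perturb every step of the others.

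Let $\mathcal L$ be the space of functions $z\mapsto\phi(z)^\top\vartheta$, with the supremum norm. Define
$$\mathcal Q=\{q\in\mathcal L:0\le q\le1-r\},\qquad v[q](x)=\max_a(r+q)(x,a).$$
Following Zhang et al. (2024), split the steps $h<H$ into blocks $I_k=\{h:2^k\le H-h<2^{k+1}\}$. Call $(q,q')\in\mathcal Q^2$ *$k$-admissible* if $q'\le q\le q'+d2^{-k}$.

Let $\mathcal N$ be a $1/(HT)$-net of the unit ball of $\mathcal L$, of size at most $(3HT)^d$. For $\xi\in\mathcal N$, let $I_{s,k}(\xi)$ contain those $h\in I_k$ for which the sum of $|\xi(z_s^{h'})|$ over earlier steps $h'\in I_k$ is at most $1$. Define
$$Y_s(k,q,q',\xi)=\mathrm{clip}_{[-D,D]}\Big(\sum_{h\in I_{s,k}(\xi)}\mathrm{sign}(\xi(z_s^h))\big[q(z_s^h)-v[q'](x_s^{h+1})\big]\Big).$$
A $k$-admissible pair *passes* at time $t$ if $\sum_{s<t}Y_s\le\beta$ for all $\xi\in\mathcal N$. For sufficiently large absolute constants $K_1$ and $K_2$, we take
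$$D=K_1\sqrt d\log(dT),\qquad \beta=K_2\Big(D\sqrt{dT\log(HT)}+(d^2+dD)(C+\log T)\Big).$$

**Algorithm 2 (Clipped Testing).** In episode $t$:

1. Consider the sequences $q^1,\dots,q^H$ with $q^H=0$ such that, for all $k$ and $h\in I_k$, the pair $(q^h,q^{h+1})$ is $k$-admissible and passes. If there is none, play any policy.
2. Choose one that maximizes $v[q^1](x^1)$, as in the global optimism of Zanette et al. (2020).
3. At step $h$, act greedily with respect to $r+q^h$.

**Theorem 4.6 (Budgeted corruption).** With known features and any adversary of budget $C$, Algorithm 2 satisfies
$$\mathbb E\,\widetilde{\mathrm{Reg}}(T)=\tilde O\big(d^2\sqrt T+d^3C\big).$$

The bound does not involve $A$ or $|\mathcal M|$. Unlike Theorem 4.4, it controls only the collected reward. We have not optimized the powers of $d$.

### 4.5 Proof Sketch

We outline the proof of Theorem 4.4. Full proofs of Theorems 4.4–4.6 are in Appendix B.

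**Step I. Confidence set.** The true model survives with a tolerance $\eta_*$ close to $\epsilon$. Any two survivors satisfy $\sum b^2\le2L$ on the data.

**Step II. Regret decomposition.** Theorem 4.1 bounds the planning error by $O(d\eta_0+d\eta_*)$ plus terms in $b$. The factor $1-72d\eta_0$ cancels the first part, so $\epsilon$ need not be known.

**Step III. From corrupted to true trajectories.** By Remark 4.3, the adversary might steer a nonstationary policy away from its own mistakes. However, a policy that would trigger alarms in the true MDP shows that $F_t(67\kappa)$ is large. The policy chosen at $67\kappa$ must then trigger alarms even under corruption. The heavy tail of $\kappa_t$ makes the two scales comparable, and a coverability argument bounds the total alarm probability.

## 5 Offline Model-Based RL

### 5.1 Algorithm

Form the confidence set of Algorithm 1 from the $n\ge2$ transitions, with $n$ in place of $T$. Choose a surviving hypothesis $(\hat M,\hat\eta)$ of smallest tolerance, and output a greedy optimal policy $\hat\pi$ of $\hat M$.

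### 5.2 Analysis

Let $\nu_\pi$ be the law of $z^h$ under $\pi$ and $P_*$, averaged over $h$.

**Assumption 5.1 (Uniform data coverage).** Every policy $\pi$ satisfies $\nu_\pi\le\Gamma\nu$.

**Theorem 5.2.** Under Assumptions 3.1 and 5.1, with $\mathcal M$ finite, with probability at least $1-2/n$,
$$\mathrm{SubOpt}(\hat\pi)=O\Big(d\epsilon+H\sqrt{\Gamma\log(|\mathcal M|n)/n}\Big).$$
For parameters as in Theorem 4.5, no algorithm achieves worst-case expected error $o(\min\{1,d\epsilon\})$, whatever the value of $n$.

The corruption term depends on neither the horizon nor the coverage. The proof is in Appendix C.

## 6 Conclusion and Future Work

In a time-homogeneous MDP with a long horizon, the cost of relative transition errors is determined by the rank. We found this cost up to a constant for persistent corruption, online and offline, and showed that the horizon also enters only logarithmically under a cumulative budget.

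Three questions remain. The coefficient of $C$ lies between $d$ and $\tilde O(d^3)$. We do not know whether Theorem 4.6 holds for $\mathrm{Reg}(T)$. Finally, our algorithms search over confidence sets, and computationally efficient versions would be valuable.

## A Proof of the Simulation Lemma

### A.1 Proof of Lemma 4.2

The extrema defining $\theta_j$ are attained by compactness. The levels are nonnegative, nondecreasing in $j$, and monotone in $f$. This gives every claim except the last.

Fix a probability vector $p\in\mathcal F$. For $j<k$ put $\rho=(\theta_{j+1}-\theta_j)/2$. We first prove
$$p|f-\omega_j|\ge\rho .\tag{4}$$
Suppose not, so that $\rho>0$. Let $E$ attain $\theta_j=\omega_j-\rho$. For $w\in E$ and $s\ne0$,
$$\sum_x(f-\omega_j)|w+sp|\ \le\ \sum_x(f-\omega_j)|w|+|s|\,p|f-\omega_j|\ <\ -\rho\|w\|_1+\rho|s|\ \le\ \rho\|w+sp\|_1 .$$
The strict inequality shows that $w+sp\ne0$, so $E+\mathbb Rp$ has dimension $j+1$. It also shows that the quotient defining the levels is less than $\omega_j+\rho=\theta_{j+1}$ at $w+sp$. The same holds at nonzero vectors of $E$. The maximum of the quotient on $E+\mathbb Rp$ is therefore less than $\theta_{j+1}$, contradicting the definition of $\theta_{j+1}$.

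Now write $u=pf$ and
$$\mathcal J(c)=p|f-c|-|u-c|=2\big[\min\{u,c\}-p\min\{f,c\}\big]\ge0 .$$
The quotient at $p$ equals $u$, so $\theta_1\le u\le\theta_k$. If $k=1$, then $\mathrm{dev}_p(f)=\mathcal J(\theta_1)$ and we are done.

Otherwise choose $j$ with $u\in[\theta_j,\theta_{j+1}]$, and let $\theta$ be the endpoint nearer to $u$. By (4),
$$|u-\theta|=\rho-|u-\omega_j|\le\mathcal J(\omega_j).$$
Therefore
$$\mathrm{dev}_p(f)\le p|f-\theta|+|u-\theta|=\mathcal J(\theta)+2|u-\theta|\le\mathcal J(\theta)+2\mathcal J(\omega_j).$$
Adding the remaining nonnegative terms gives $2[\Psi_f(u)-p\Psi_f(f)]$. ∎

### A.2 Proof of Theorem 4.1

Let $\Psi_h=\Psi_{V^h}$. Since $V^{h+1}\le V^h$, we have $\Psi_{h+1}\le\Psi_h$. Define
$$\varphi_h^-(u)=u-2\epsilon\Psi_h(u),\qquad \varphi_h^+(u)=(1-\gamma)u+2\epsilon\Psi_h(u).$$
Both functions vanish at $0$ and have slopes in $[1-\gamma,1]$. For $u\ge0$, both therefore lie between $(1-\gamma)u$ and $u$.

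Fix a step, and write $p=P(z^h)$, $f=V^{h+1}$ and $u=pf$. For any $1$-Lipschitz $\varphi$,
$$|(\tilde p^h-p)\varphi(f)|=|(\tilde p^h-p)(\varphi(f)-\varphi(u))|\le\epsilon\,\mathrm{dev}_p(f)+B\|e^h\|_1 .$$
Lemma 4.2 gives
$$p\varphi_{h+1}^-(f)\ge\varphi_{h+1}^-(u)+\epsilon\,\mathrm{dev}_p(f),\qquad p\varphi_{h+1}^+(f)\le\varphi_{h+1}^+(u)-\epsilon\,\mathrm{dev}_p(f).$$
When we replace $p$ by $\tilde p^h$, the deviation terms cancel.

Next, $u\le r(z^h)+u\le V^h(x^h)$, so $\Psi_{h+1}(u)\le\Psi_h(V^h(x^h))$. For the greedy action, $r(z^h)+u=V^h(x^h)$. Hence
$$r(z^h)+\tilde p^h\varphi^-_{h+1}(V^{h+1})\ge\varphi_h^-(V^h(x^h))-B\|e^h\|_1\quad\text{for the greedy action},\tag{5}$$
$$(1-\gamma)r(z^h)+\tilde p^h\varphi^+_{h+1}(V^{h+1})\le\varphi_h^+(V^h(x^h))+B\|e^h\|_1\quad\text{for every action}.\tag{6}$$
Summing (6) in expectation proves (2).

For (1), let $\tau$ be the first $h$ with $\sum_{h'\le h}\|e^{h'}\|_1>1$, or $H+1$ if there is none. The event $\{h<\tau\}$ is determined before $x^{h+1}$ is drawn, so we may sum (5) over $h<\tau$ in expectation. The accumulated error is at most $B\min\{1,\Sigma\}$. The terminal term is at most $B\mathbf 1\{\tau\le H\}\le B\min\{1,\Sigma\}$. The remaining rewards are nonnegative. ∎

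## B Proof of Online Setting

### B.1 Proof of Theorem 4.4

Both regrets are at most $T$, so we may assume $\epsilon\le1/(144d)$. Let $\eta_*$ be the smallest tolerance that is at least $\epsilon$. Put $m_*=(M_*,\eta_*)$ and $y=36d\eta_*$. Then
$$y\le\tfrac14,\qquad y\le72d\epsilon+1/T .$$

**Step I. Confidence set.** Fix $m'$ and consider the pair $(m_*,m')$. Given the past and the adversary's choice, $g(x^{h+1}|z^h)$ lies in $[-1,1]$ and has mean at most $\ell(z^h)$. Hoeffding's lemma gives $\mathbb E\,e^{Z_t(m_*,m')}\le1$. By Markov's inequality and a union bound, $m_*\in\mathcal C_t$ with probability at least $1-1/T$.

For any pair, the definitions give $g_{m',m}=-g_{m,m'}$ and $\ell_{m,m'}+\ell_{m',m}=-2b_{m,m'}$. Hence, for $m,m'\in\mathcal C_t$,
$$\sum_{s<t}\sum_hb_{m,m'}(z_s^h)^2=Z_t(m,m')+Z_t(m',m)\le2L .$$

Let $\nu_s^h$ be the conditional law of $z_s^h$ just before $x_s^h$ is drawn, given also $\pi_s$. Put $\nu_s=\sum_h\nu_s^h$. Apply Lemma D.2 to each of the $N^2$ pairs, with failure probability $1/(N^2T)$. We find that the following event $\mathcal E_t$, which is determined before episode $t$, has probability at least $1-2/T$:
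$$m_*\in\mathcal C_t,\qquad\sum_{s<t}\nu_s(b_{m,m'}^2)\le8L\quad\text{for all }m,m'\in\mathcal C_t.\tag{7}$$

**Step II. Regret decomposition.** We first show that, for any hypothesis $m=(M,\eta)$ and at any $z$,
$$|\tilde p-P_*|\le\eta_*P_*\quad\Longrightarrow\quad|\tilde p-P_M|\le3(\eta+\eta_*)P_M+2e_{m,m_*}.\tag{8}$$
Let $\Delta=|P_M-P_*|$. Since $P_*\le P_M+\Delta$, we have
$$(1-\eta_*)\Delta\le(\eta+\eta_*)P_M+e_{m,m_*},\qquad|\tilde p-P_M|\le\eta_*P_M+(1+\eta_*)\Delta .$$
Now (8) follows from $(1+\eta_*)/(1-\eta_*)\le2$.

Work on $\mathcal E_t$ and fix $\kappa$. Let $(m_0,m_1,m_2)$ and $\pi$ be the algorithm's choices, and put $b=b_{m_1,m_2}$ and $b'=b_{m_0,m_*}$. Let $Q$ be any environment of persistent level $\eta_*$. Write $J_Q$ for the expected reward of $\pi$ in $Q$. Write $\alpha_Q$ for the larger of the two alarm probabilities
$$\mathbb E_{Q,\pi}\Big[1-\prod_h(1-b(z^h))\Big],\qquad \mathbb E_{Q,\pi}\Big[1-\prod_h(1-b'(z^h))\Big].$$

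The MDP (3) has one extra absorbing state. Its rank is at most $d+1\le2d$, and its values are at most $1+\kappa\le2\kappa$. Compare it with $Q$ equipped with the same alarm, in which $\pi$ earns at most $J_Q+\kappa\alpha_Q$. By (8), Theorem 4.1 applies with
$$\gamma=36d(\eta_0+\eta_*)\le\tfrac12,\qquad\Sigma\le4\sum_hb'(z^h).$$
Since $\min\{1,\sum_hb'\}\le2\big(1-\prod_h(1-b')\big)$, inequality (1) gives
$$(1-\gamma)U^1(x^1)\le J_Q+33\kappa\alpha_Q .$$

Define $G_t(\kappa)=F_t(\kappa)/(1-2y)-V_*$. The choice $m_0=m_1=m_2=m_*$ shows that $G_t\ge0$. We have $1-\gamma\ge(1-72d\eta_0)(1-y)$ and $(1-y)(1-2y)\ge1-3y$. Hence
$$(1-3y)\big(V_*+G_t(\kappa)\big)\le J_Q+33\kappa\alpha_Q .\tag{9}$$

**Step III. From corrupted to true trajectories.** First take $Q=P_*$, and write $\alpha_*$ for $\alpha_Q$. By (9),
$$V_*-J_*(\pi)\le3y+33\kappa\alpha_* .$$
In the definition of $F_t(67\kappa)$, choose $m_*$ for the dynamics and the pair attaining $\alpha_*$ for the alarm. An alarm forfeits at most $1$ in expected future reward. So $\pi$ earns at least $J_*(\pi)+66\kappa\alpha_*$ in that MDP, and
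$$J_*(\pi)+66\kappa\alpha_*\le V_*+G_t(67\kappa).$$
Eliminating $\alpha_*$ yields
$$V_*-J_*(\pi)\le6y+G_t(67\kappa).\tag{10}$$

Next let $Q$ be the actual environment of episode $t$ given $\kappa_t=\kappa$, and write $\alpha_t(\kappa)$ for $\alpha_Q$. By (2) applied to $P_*$, we have $J_Q\le V_*/(1-y/6)\le V_*+y/3$. Since $1-3y\ge1/4$, inequality (9) gives
$$G_t(\kappa)\le14y+132\kappa\,\alpha_t(\kappa).\tag{11}$$

The density of $\kappa_t$ implies $\mathbb Ef(67\kappa_t)\le67^3\,\mathbb Ef(\kappa_t)$ for every $f\ge0$. Apply this to $f=(G_t-14y)_+$, which is determined before $\kappa_t$ is drawn. Let $\mathbb E_t$ denote expectation given the earlier episodes. By (10) and (11), on $\mathcal E_t$,
$$\mathbb E_t[V_*-J_*(\pi_t)]\le20y+O(1)\,\mathbb E_t[\kappa_t\alpha_t(\kappa_t)].$$
By (9), the same bound holds for the expected loss in collected reward.

**Step IV. Summation.** Let $b_t,b_t'$ be the functions $b,b'$ of episode $t$ on $\mathcal E_t$, and zero off $\mathcal E_t$. By Lemma D.2, on $\mathcal E_t$,
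$$\alpha_t(\kappa_t)\le2\,\mathbb E_t\big[\min\{1,\nu_tb_t\}+\min\{1,\nu_tb_t'\}\,\big|\,\kappa_t\big].$$
Put $\mu(x,a)=\mathbf 1\{x=x^1\}+2\max_{z'}P_*(x|z')$. Then $\nu_t\le H\mu$, and $\|\mu\|_1\le3dA$ by Lemma D.1. By (7) and Lemma D.3,
$$\sum_t\min\{1,\nu_tb_t\}^2=O(dAHL\log T),$$
and likewise for $b_t'$. Since $\mathbb E\kappa_t^2=3$, Cauchy–Schwarz bounds the total contribution of the alarm terms by $O(\sqrt{dAHTL\log T})$. The failures of the events $\mathcal E_t$ contribute at most $2$, and $20yT=O(d\epsilon T+1)$. ∎

### B.2 Proof of Theorem 4.5

Both constructions have an absorbing sink and a goal state that leads to the sink. The only reward is $1$ at the goal.

**(a)** Let $n=\lfloor(d-2)/4\rfloor$ and $\eta=\min\{\epsilon/2,1/(10n)\}$. The first action selects one of two nearest-neighbor walks on $\{-n+1,\dots,n-1\}$, started at $0$. Later actions have no effect. Stepping to $n$ enters the goal, and stepping to $-n$ enters the sink. One walk moves up with probability $(1+\eta)/2$, and the other with probability $(1-\eta)/2$. The two models differ in which walk is which. They share indicator features of dimension $4n+2\le d$.

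The adversary makes both walks fair, which requires corruption $\eta/(1-\eta)\le\epsilon$. The observations then have the same law in both models.

Let $v_+$, $v_0$ and $v_-$ be the probabilities of reaching the goal within $H-2$ moves for the upward, fair and downward walks. The fair walk has exit time $\tau$ with mean $n^2$, and $H-2\ge2n^2$. Markov's inequality and symmetry give $v_0\ge1/4$.

A path that reaches the goal in $\tau$ moves has likelihood ratio $(1-\eta^2)^{(\tau-n)/2}(1\pm\eta)^n$ relative to the fair walk. For the downward walk this is at most $1$. For the upward walk it is at least $(1-\tau\eta^2)(1+n\eta)$. Since $n\eta\le1/10$,
$$v_-\le v_0,\qquad v_+\ge(1+n\eta)(v_0-n^2\eta^2)\ge v_0+n\eta/8 .$$

Here $V_*=v_+$. The learner collects $v_0$ in expectation, and on average over the two models it selects the downward walk half the time. Both regrets are therefore at least $n\eta T/16$ on average.

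For the budget statement, take $\epsilon=1/(5n)$ and corrupt only the first $\min\{T,\lfloor5nC\rfloor\}$ episodes. Later episodes have nonnegative expected regret.

**(b)** Let $n=\lfloor(d-2)/2\rfloor$ and $k=\lfloor H/4\rfloor$. The learner moves along a path of $n$ states. At the $i$th state it may instead draw a uniform state from a group of $k$ states belonging to $i$. In a group, one action redraws the state. Each other action is an *arm*, which leads to the goal with probability $1/2$ and otherwise to the sink.

There are $K=nk(A-1)=\Theta(dAH)$ arms, and $18\le K\le dAH$. In model $j$, arm $j$ succeeds with probability $1/2+\Delta$, where $\Delta=\sqrt{K/T}/8$. The rank is at most $2n+2\le d$.

In model $j$, the learner has time for at least $2k$ draws before it must pull an arm. Hence $V_*\ge1/2+(1-e^{-2})\Delta$. Each episode pulls at most one arm. Let $N_j$ count the pulls of arm $j$, and let $\mathbb E_0$ refer to the model in which all arms are fair. Pinsker's inequality gives
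$$\mathbb E_jN_j\le\mathbb E_0N_j+T\sqrt{2\Delta^2\,\mathbb E_0N_j}.$$
The average over $j$ is at most $T/K+T\Delta\sqrt{2T/K}\le T/4$. The expected total reward is at most $T/2+\Delta\mathbb E_jN_j$. So the average regret is at least $0.6\,\Delta T=\Omega(\sqrt{KT})$. ∎

### B.3 Proof of Theorem 4.6

Call a step *heavy* if $c_t^h>1/(12d)$. The indicator that episode $t$ has a heavy step is at most $12dc_t$. As before, $\mathbb E_s$ conditions on the episodes before $s$.

**Step I. The true sequence is admissible.** This step follows Zhang et al. (2024). Let $q_*^h=P_*V_*^{h+1}\in\mathcal Q$ and $\Delta_h=\|q_*^h-q_*^{h+1}\|_\infty$. We have $q_*^{h+1}\le q_*^h$. The Bellman operator is nonexpansive, so $\Delta_h$ is nondecreasing in $h$. By Lemma D.1,
$$(H-h)\Delta_h\le\sum_{h'=h}^{H-1}\sum_x\max_zP_*(x|z)\,\big(V_*^{h'+1}-V_*^{h'+2}\big)(x)\le d .$$
So $(q_*^h,q_*^{h+1})$ is $k$-admissible for $h\in I_k$.

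**Step II. The mean of one test.** Fix a $k$-admissible pair and $\xi\in\mathcal N$. Put $f=v[q']$ and $\delta=q-P_*f$. The residual $\delta$ lies in the unit ball of $\mathcal L$. Let
$$N_s(\xi)=\min\Big\{1,\sum_{h\in I_k}|\xi(z_s^h)|\Big\}.$$
We claim that, for some $K_0=O(d^2+dD)$,
$$\delta=0\ \Longrightarrow\ \mathbb E_sY_s\le K_0\mathbb E_sc_s+2/T,\tag{12}$$
$$\|\delta-\xi\|_\infty\le\tfrac1{HT}\ \Longrightarrow\ \mathbb E_sY_s\ge\mathbb E_sN_s(\xi)-K_0\mathbb E_sc_s-2/T.\tag{13}$$

Let $I$ consist of the steps of $I_{s,k}(\xi)$ before the first heavy step of the episode. In both cases $\sum_I|\delta(z^h)|\le3$. Admissibility gives
$$P_*(z)f=q(z)-\delta(z)\le f(x)+d2^{-k}+|\delta(z)| .$$
Since $|I_k|\le2^k$, Lemma D.4 applies on $I$ with all $f_h=f$ and $R=d+3$.

Write $\varsigma_h=\mathrm{sign}(\xi(z^h))$. The sum defining $Y_s$, restricted to $I$, equals $S_1+S_2+S_3$, where
$$S_1=\sum_I\varsigma_h\delta(z^h),\quad S_2=\sum_I\varsigma_h\big(P_*(z^h)-P_s^h\big)f,\quad S_3=\sum_I\varsigma_h\big(P_s^hf-f(x^{h+1})\big).$$
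Restricting to $I$ changes $\mathbb E_sY_s$ by at most $24dD\,\mathbb E_sc_s$. We have $|S_1|\le3$, and Lemma D.4(b) gives $\mathbb E_s|S_2|\le12d(d+4)\mathbb E_sc_s$.

The partial sums of $S_3$ form a martingale with increments bounded by $1$. By Lemma D.4(c), its expected remaining variance after any stopping time is at most $\sigma^2=4(d+4)$. By Kolmogorov's inequality, it then moves by $2\sigma$ with conditional probability at most $1/4$. Restarting after each such move gives
$$\Pr\big[|S_3|\ge j(2\sigma+1)\big]\le4^{-j}.$$
For $K_1$ large, it follows that $\mathbb E_s(|S_3|+3-D)_+\le1/T$. Clipping is $1$-Lipschitz and $\mathbb E_sS_3=0$, so
$$|\mathbb E_sY_s-\mathbb E_sS_1|\le O(d^2+dD)\,\mathbb E_sc_s+1/T .$$
In case (12), $S_1=0$. In case (13), $S_1\ge N_s(\xi)-12dc_s-1/T$. This proves the claim.

**Step III. Concentration.** For fixed $k$ and $\xi$, the statistic $Y_s$ is $H$-Lipschitz in each of $q$ and $q'$. Apply the Azuma–Hoeffding inequality, with a union bound over $k$, $\xi$ and a $1/(HT)$-net of pairs. Apply also Lemma D.2 to the $c_s$. For each $t$, with probability at least $1-1/T$ and uniformly over all tests,
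$$\Big|\sum_{s<t}(Y_s-\mathbb E_sY_s)\Big|+\Big|\sum_{s<t}\big(N_s(\xi)-\mathbb E_sN_s(\xi)\big)\Big|=O\big(D\sqrt{dT\log(HT)}\big),$$
and $\sum_{s<t}\mathbb E_sc_s=O(C+\log T)$.

On this event, and for $K_2$ large, the true pairs pass by (12). For any passing pair, take $\xi\in\mathcal N$ nearest to its residual $\delta$. Then (13) gives
$$\sum_{s<t}N_s(\delta)=O(\beta).\tag{14}$$

**Step IV. Regret.** Work on this event. Let $(q^h)$ be the sequence chosen in episode $t$. Put $V^h=v[q^h]$, $V^{H+1}=0$ and $\delta_t^h=q^h-P_*V^{h+1}$, so that $\delta_t^H=0$. Optimism gives $V^1(x^1)\ge V_*$. Along the trajectory,
$$V^h(x^h)=r(z^h)+\delta_t^h(z^h)+P_*(z^h)V^{h+1}.$$

Let $I$ consist of the steps $h$ that precede the first heavy step and satisfy $\sum_{h'<h}|\delta_t^{h'}(z^{h'})|\le1$. Put
$$W_t=\min\Big\{1,\sum_h|\delta_t^h(z_t^h)|\Big\}.$$
Sum the identity over $I$ in expectation. The residuals contribute at most $2W_t$, and the terminal value is at most $W_t+12dc_t$. Lemma D.4 applies with $f_h=V^h$ and $R=2$, so replacing $P_*$ by $P_t^h$ costs at most $36d\,\mathbb E_tc_t$. Thus
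$$V_*-\mathbb E_t\sum_hr(z_t^h)\le3\,\mathbb E_tW_t+48d\,\mathbb E_tc_t .$$

Set $\delta_t^h=0$ when the event of Step III fails at time $t$. Such episodes contribute at most $1$ to the expected regret in total. By (14), Lemma D.5 applies to each of the $O(\log H)$ blocks and gives $\sum_tW_t=\tilde O(d\beta)$. The expected regret is therefore
$$\tilde O\big(d^2\sqrt T+d^3(C+1)\big).$$
The additive $d^3$ can be dropped. If $T\ge d^2$ it is at most $d^2\sqrt T$, and otherwise the regret is at most $T\le d^2$. ∎

## C Proof of Offline Setting

We may assume $\epsilon\le1/(144d)$. Define $m_*$ and $y$ as in Appendix B.1, with $T=n$. By the argument of Step I there, with probability at least $1-2/n$ the hypothesis $m_*$ survives and
$$\nu(b^2)\le8L/n,\qquad\text{where } b=b_{(\hat M,\hat\eta),m_*}.$$
In particular, $\hat\eta\le\eta_*$. For every policy $\pi$, under $P_*$,
$$\mathbb E_\pi\sum_hb(z^h)=H\nu_\pi b\le s:=H\sqrt{8\Gamma L/n}.$$

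By (8), Theorem 4.1 applies with base kernel $P_{\hat M}$, perturbed kernel $P_*$, $\gamma=y$ and $\Sigma=4\sum_hb(z^h)$. It gives
$$J_*(\hat\pi)\ge(1-y)V_{\hat M}^1(x^1)-8s,\qquad V_{\hat M}^1(x^1)\ge(1-y)V_*-4s .$$
Hence $\mathrm{SubOpt}(\hat\pi)\le2y+12s$.

For the lower bound, use the two models of Theorem 4.5(a) with $\nu$ uniform. The corrupted data have the same law in both models, so on average the output selects the downward walk with probability $1/2$. ∎

## D Supporting Lemmas

**Lemma D.1 (Domination).** If $P$ has rank at most $d$, then $\sum_x\max_zP(x|z)\le d$.

*Proof.* Take a barycentric spanner (Awerbuch & Kleinberg, 2008), that is, a basis $P(z_1),\dots,P(z_k)$ of maximal volume. By Cramer's rule, every $P(z)$ is a combination of these vectors with coefficients in $[-1,1]$. Hence $P(z)\le\sum_iP(z_i)$. ∎

**Lemma D.2 (Compensators).** Let $X_1,\dots,X_n\in[0,1]$ be adapted, with conditional means $\bar X_i$. With probability at least $1-\delta$,
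$$\sum_i\bar X_i\le2\sum_iX_i+2\log(1/\delta).$$
Moreover, $\mathbb E\min\{1,\sum_iX_i\}\le2\,\mathbb E\min\{1,\sum_i\bar X_i\}$.

*Proof.* These facts are standard. Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E\exp\sum_i(\bar X_i/2-X_i)\le1$, and Markov's inequality gives the first claim.

For the second, let $\tau$ be the first $i$ with $\sum_{j\le i}\bar X_j>1$, or $n+1$ if there is none. Then $\min\{1,\sum_iX_i\}\le\sum_{i<\tau}X_i+\mathbf 1\{\tau\le n\}$. In expectation we may replace $X_i$ by $\bar X_i$ on the right. Each of the two terms is then at most $\min\{1,\sum_i\bar X_i\}$. ∎

The next lemma is a form of the coverability argument of Xie et al. (2023).

**Lemma D.3 (Coverage).** Let $0\le\nu_t\le H\mu$ and $0\le b_t\le1$. If $\sum_{s<t}\nu_s(b_t^2)\le\beta$ for all $t\le T$, then
$$\sum_t\min\{1,\nu_tb_t\}^2\le4H\|\mu\|_1(1+\beta\log T).$$

*Proof.* Discard the points where $\mu=0$, and let $\Lambda_t=\sum_{s<t}\nu_s$. Write $\nu_tb_t=u_t+u_t'$, where $u_t$ comes from the points with $\Lambda_t(z)<H\mu(z)$. Then $\sum_tu_t\le2H\|\mu\|_1$.

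At the other points $\nu_t\le\Lambda_t$. Summing over those points, Cauchy–Schwarz gives
$$u_t'^2\le\beta\sum_z\frac{\nu_t(z)^2}{\Lambda_t(z)}\le2\beta H\sum_z\mu(z)\log\frac{\Lambda_{t+1}(z)}{\Lambda_t(z)}.$$
For each $z$, the logarithms telescope to at most $\log T$. Finally, $\min\{1,u_t+u_t'\}^2\le2u_t+2u_t'^2$. ∎

**Lemma D.4 (Variation under corruption).** Consider one episode, with next-state laws $P^h$ and corruptions $c^h$. Let $f_h:\mathcal X\to[0,1]$ satisfy $f_{h+1}\le f_h$. Let $I$ be a random interval of steps such that the event $\{h\in I\}$ is determined before $x^{h+1}$ is drawn. Suppose that, almost surely, $c^h\le1/(12d)$ on $I$ and
$$\sum_{h\in I}\big(P_*(z^h)f_{h+1}-f_h(x^h)\big)_+\le R .$$
Write $\mathrm{dev}^h=\mathrm{dev}_{P_*(z^h)}(f_{h+1})$. Then:

(a) $\mathbb E\sum_I\mathrm{dev}^h\le12d(1+R)\Pr[I\ne\emptyset]$;

(b) $\mathbb E\sum_Ic^h\,\mathrm{dev}^h\le12d(1+R)\,\mathbb E\max_Ic^h$, where an empty maximum is $0$;

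(c) $\mathbb E\sum_I\mathrm{Var}_{P^h}(f_{h+1})\le4(1+R)$.

The same bounds hold conditionally for the part of $I$ after a stopping time.

*Proof.* Let $\Psi_h=\Psi_{f_h}$ and $u=P_*(z^h)f_{h+1}$. Replacing $P_*(z^h)$ by $P^h$ in the last term of Lemma 4.2 costs at most $6dc^h\mathrm{dev}^h\le\mathrm{dev}^h/2$. Hence, on $I$,
$$\mathrm{dev}^h\le4\big[\Psi_{h+1}(u)-P^h\Psi_{h+1}(f_{h+1})\big]\le4\big[\Psi_h(f_h(x^h))-P^h\Psi_{h+1}(f_{h+1})\big]+12d\,(u-f_h(x^h))_+ .$$
The last bracket telescopes in expectation to at most $3d\Pr[I\ne\emptyset]$. This proves (a).

For (b), write $c^h=\int_0^\infty\mathbf 1\{c^h>s\}\,ds$. For each $s$, apply (a) to the part of $I$ that starts at its first step with $c^h>s$. Then integrate over $s$.

For (c), let $\psi(v)=2v-v^2$, which is nondecreasing and $2$-Lipschitz on $[0,1]$. The variance equals $\psi(P^hf_{h+1})-P^h\psi(f_{h+1})$, and
$$\psi(P^hf_{h+1})\le\psi(f_h(x^h))+2(u-f_h(x^h))_++2c^h\mathrm{dev}^h .$$
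Telescoping and (a) bound the expected sum by $1+2R+2(1+R)$. Each argument is unchanged under conditioning at a stopping time. ∎

The last lemma is an episodic $\ell_1$ eluder bound, in the spirit of Liu et al. (2023). It rests on a bound for sums of online $\ell_1$ sensitivities; compare Woodruff and Yasuda (2023). We give a direct proof.

**Lemma D.5.** Let $\mathcal L$ be a function space of dimension at most $d$, and let $\beta\ge1$. Suppose that each episode $t\le T$ has at most $H$ points $z_t^h$, with functions $\delta_t^h$ in the unit ball of $\mathcal L$. If
$$\sum_{s<t}\min\Big\{1,\sum_{h'}|\delta_t^h(z_s^{h'})|\Big\}\le\beta\quad\text{for all }t,h,$$
then $\sum_t\min\{1,\sum_h|\delta_t^h(z_t^h)|\}\le36\,d\beta\log(1+HT)$.

*Proof.* We *keep* some of the points, recursively. Define
$$\|\xi\|_t=4\beta\|\xi\|_\infty+\sum_{z\text{ kept before episode }t}|\xi(z)|,\qquad w_t(z)=4\beta\max_{\xi\ne0}\frac{|\xi(z)|}{\|\xi\|_t}\le1 .$$
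Keep $z_t^h$ if $\sum_{h'<h}w_t(z_t^{h'})\le1$. The sum of $w_t$ over the points kept in episode $t$ lies between $\min\{1,\sum_hw_t(z_t^h)\}$ and $2$. The sum of $|\xi|$ over these points is therefore at most $\|\xi\|_t/(2\beta)$.

Take $\xi=\delta_t^h$. We show by induction that $\|\xi\|_s\le8\beta$ for $s\le t$. While this bound holds, episode $s$ adds at most $4$ to the norm, and hence at most $4\min\{1,\sum_{h'}|\xi(z_s^{h'})|\}$. By hypothesis, these additions total at most $4\beta$. It follows that $|\delta_t^h|\le2w_t$.

Now add the kept points $z_i$ to the norm one at a time. Let $\|\cdot\|$ be the norm just before $z_i$ is added, and let $\sigma_i=\max_\xi|\xi(z_i)|/\|\xi\|\le1$. Within an episode the norm grows by a factor of at most $3/2$, so $w_t(z_i)\le6\beta\sigma_i$. The sum in the lemma is thus at most $12\beta\sum_i\sigma_i$.

To bound this, consider $\int_{\mathcal L}e^{-\|\xi\|}d\xi$. Adding $z_i$ multiplies the integral by $\mathbb Ee^{-|\xi(z_i)|}$, where $\xi$ has density proportional to $e^{-\|\xi\|}$. Suppose $\sigma_i>0$. Translating along a maximizer for $\sigma_i$ shows that the density $\varrho$ of $\xi(z_i)$ satisfies $\varrho(u+s)\ge e^{-|s|/\sigma_i}\varrho(u)$. Integrating over $s$ gives $\varrho\le1/(2\sigma_i)$. Therefore
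$$\mathbb Ee^{-|\xi(z_i)|}\le\frac{1-e^{-\sigma_i}}{\sigma_i}\le e^{-\sigma_i/3}.$$
The final norm is at most $1+HT$ times the initial one, so the integral shrinks by a factor of at most $(1+HT)^d$ overall. Hence $\sum_i\sigma_i\le3d\log(1+HT)$. ∎
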